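\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thrm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pf}[1]{\par\smallskip\noindent{\bf Proof of #1:} }
\newcommand{\epf}{\hfill$\blacksquare$}

\begin{document}
\title{The Exact Coupling Margin of Decentralized Prescribed-Time Output Feedback for Linear Subsystems with Invertible Coupling Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small-gain results for prescribed-time systems assume that suitable local controllers have already been found. We determine how much coupling any controller can withstand. The subsystems are linear, controllable, and observable. Their couplings are unknown, possibly nonlinear and time-varying, and satisfy $|w_i|\le\sum_j b_{ij}|z_j|$. Two invertibility conditions are assumed, which are automatic for scalar couplings. No matching, triangularity, or minimum-phase condition is needed.

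To each subsystem we attach a control gain and an estimation gain, both computed by linear algebra. Each family of gains defines a spectral radius for the network. If both radii are below one, then linear local output-feedback controllers with polynomially bounded, piecewise constant coefficients bring all states and inputs to zero at any prescribed time. These controllers share a switching schedule and do not depend on the bounds $b_{ij}$. If either radius exceeds one, then on short horizons one admissible coupling defeats every controller, even a centralized nonlinear one that knows the coupling in advance. For scalar couplings and linear controllers with convergence uniform in the coupling, the condition is necessary and sufficient on every horizon. Unlike in $H_\infty$ control, no third condition links control and estimation.
\end{abstract}

\section{Introduction}

Prescribed-time control requires the state to reach the origin at a time $T$ that the designer fixes beforehand, whatever the initial condition. The usual mechanism is a feedback gain that ``blows up'' as $t\to T$ \cite{SWHK17,KKK20,SYL23}. Output-feedback versions are known for linear systems \cite{HK19,ZF26} and for classes of uncertain nonlinear systems \cite{ZZD24}. For interconnected systems, two kinds of results can be distinguished:
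\begin{itemize}
\item Designs for structured systems (e.g., \cite{YWS24}): The subsystems and couplings are assumed to have a special form, which allows large local gains to dominate the couplings.
\item Analysis of given controllers: Krishnamurthy, Khorrami, and Tzes \cite{KKT24} prove a prescribed-time counterpart of the small-gain theorem \cite{JTP94,DRW07}. If the subsystems have Lyapunov certificates whose gain matrix is diagonally stable, then the interconnection converges, even when the subsystems use different polynomially bounded blow-up functions.
\end{itemize}
Both kinds give sufficient conditions. When a condition fails, it does not tell us whether other local controllers, or a centralized one, would have succeeded. Recent converse results in this area concern the growth of the gain \cite{ACVC26} and measurement noise \cite{ASHG23}, and do not address this question.

In this paper, we answer it for linear subsystems with uncertain, linearly bounded couplings that enter through scalar or invertible channels. Subsystem $i$ is summarized by a control gain $\alpha_i$ and an estimation gain $\beta_i$, both in $[0,\infty]$. If $b$ is the matrix of coupling bounds, then the supremal factor by which the couplings can be scaled is
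\begin{align}
\delta^*=\frac{1}{\max\{\rho(\diag(\alpha)b),\ \rho(\diag(\beta)b)\}}, \label{eq:margin}
\end{align}
where $\rho$ is the spectral radius and infinite gains are treated as in Definition~\ref{def:radius}. Below $\delta^*$, one fixed set of linear local controllers succeeds. When all the gains are finite, each controller is designed from its own subsystem alone, with its own blow-up functions. Above $\delta^*$, some admissible coupling makes the network uncontrollable or unobservable on a short interval. Hence communication, nonlinear feedback, and advance knowledge of the coupling do not enlarge the margin that can be guaranteed for all $T$.

The notable feature of \eqref{eq:margin} is that the two conditions are separate. With time-invariant linear feedback, quadratic stabilization under norm-bounded uncertainty is an $H_\infty$ problem \cite{KPZ90}, in which a third condition ties estimation to control \cite{DGKF89}. We remove this tie by alternating between two modes. In the first mode, the subsystems silence their coupling outputs without trying to regulate their states. The couplings then fade and the observers converge. In the second mode, they regulate their states with observers whose remaining error the couplings cannot excite. The difference can be drastic. In Example~1, no time-invariant linear controller achieves a decay rate above $1/\delta$ under couplings of size $\delta$, and yet $\delta^*=\infty$.

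Several ideas come from earlier work. Zero gains correspond to one-sided almost disturbance decoupling \cite{WW89}, and local high-gain output feedback for decentralized stabilization is classical \cite{SK85}. Relations between robust stabilization and controllability of uncertain systems were studied in \cite{Pet87}, and a subspace test for fixed-time stabilization of discrete-time switched systems by state feedback appears in \cite{PAG26}. Time-varying controllers were used to enlarge gain margins in \cite{KPT85}, and alternating estimation and control phases appear in the adaptive controller of \cite{Mil03}. Concatenating ever faster stabilizers on shrinking intervals is the method of \cite{CN17}. Our local design uses the Youla parametrization \cite{ZDG96} and the roll-off filter of model matching \cite{DFT92}. The comparison of polynomial growth with prescribed-time exponential decay is that of \cite{KKT24}. To our knowledge, the formula \eqref{eq:margin}, its attainment by decentralized output feedback, and the separation into two conditions are new. The results do not contain those of \cite{KKT24}, which allow general nonlinear subsystems.

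Section~\ref{sec:prelim} defines the problem and the two gains. Section~\ref{sec:local} constructs the local controllers and their certificates. The main theorems are in Section~\ref{sec:main}, followed by examples in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:conclusion}.

\section{Preliminaries}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\xi(t)=T/(T-t)$. Inequalities between vectors or matrices are entrywise. For $i=1,\ldots,N$, consider
\begin{align}
\dot x_i=A_ix_i+B_iu_i+E_iw_i,\quad y_i=H_ix_i,\quad z_i=C_ix_i . \label{eq:plant}
\end{align}
Here $u_i$ is the control and $y_i$ is the measurement. The coupling input $w_i$ and the coupling output $z_i$ are not measured. All that is known about the coupling is that $w_i$ is measurable and
\begin{align}
|w_i(t)|\le\sum_{j=1}^N b_{ij}|z_j(t)|\quad\text{for almost all } t, \label{eq:coupling}
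\end{align}
where $b=(b_{ij})\ge0$. Diagonal entries $b_{ii}$ describe local uncertainty. Solutions are locally absolutely continuous on $[0,T)$. Nonlinear couplings $w_i(t,x)$ obeying \eqref{eq:coupling} are allowed. We call $\Delta(\cdot)$ an \emph{admissible linear coupling} if it is measurable and its blocks satisfy $\|\Delta_{ij}(t)\|\le b_{ij}$. Then $w=\Delta z$ obeys \eqref{eq:coupling}.

\begin{assumption}\label{as:1}
Each $(A_i,B_i)$ is controllable and each $(H_i,A_i)$ is observable.
\end{assumption}

\begin{assumption}\label{as:2}
As rational matrices, $G_i^{zu}=C_i(sI-A_i)^{-1}B_i$ has full row rank and $G_i^{yw}=H_i(sI-A_i)^{-1}E_i$ has full column rank.
\end{assumption}

Assumption~\ref{as:1} cannot be avoided, since $w=0$ is admissible. We say that the channels are \emph{scalar} if all $w_i$ and $z_i$ are scalars, with $E_i\ne0$ and $C_i\neq0$. In that case Assumption~\ref{as:2} follows from Assumption~\ref{as:1}, because $G_i^{zu}=0$ would force $C_i=0$ and $G_i^{yw}=0$ would force $E_i=0$.

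\begin{definition}
Admissible Blow-Up Function: An increasing $C^1$ function $\varphi$ on $[0,T)$ is admissible if $p_0\xi^2\le\varphi\le p(\xi)$ for a constant $p_0>0$ and a polynomial $p$.
\end{definition}

These are the blow-up functions used in \cite[Theorem 6]{KKT24}. Since $\int_0^t\xi^2\,ds=T(\xi-1)$, a signal bounded by $Me^{-c\xi}$ with $c>0$ is prescribed-time exponentially convergent in the sense of that paper.

\begin{definition}
Hidden Pairs: For a triple $(A,E,H)$ with $A\in\R^{n\times n}$, let $\cV=\cV(A,E,H)$ be the largest subspace of $\ker H$ such that $A\cV\subset\cV+\im E$. The space of hidden pairs is
\begin{align*}
\cZ(A,E,H)=\{(x,w):\ x\in\cV,\ Ax+Ew\in\cV\}.
\end{align*}
\end{definition}

We recall three standard facts \cite{TSH01}. First, $\cV=\cV^n$, where
\begin{align}
\cV^0=\ker H,\quad \cV^{k+1}=\cV^k\cap A^{-1}(\cV^k+\im E). \label{eq:isa}
\end{align}
Second, $\cV$ is unchanged when $A$ is replaced by $A+EK$. Third, some $K$ satisfies $(A+EK)\cV\subset\cV$. With this $K$ and any $(x^0,w^0)\in\cZ$, the input $w=Kx+w^0-Kx^0$ gives a smooth solution of $\dot x=Ax+Ew$ that starts at $(x^0,w^0)$ and has $Hx\equiv0$. We call it a \emph{hidden motion}.

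\begin{definition}
Estimation and Control Gains: The estimation gain of subsystem $i$ is
\begin{align*}
\beta_i=\sup\{|C_ix|:\ (x,w)\in\cZ(A_i,E_i,H_i),\ |w|\le1\}.
\end{align*}
The \emph{dual} subsystem is obtained by replacing $(A_i,B_i,E_i,H_i,C_i)$ with $(A_i^T,H_i^T,C_i^T,B_i^T,E_i^T)$. The control gain $\alpha_i$ is the estimation gain of the dual, that is,
\begin{align*}
\alpha_i=\sup\{|E_i^Tp|:\ (p,\omega)\in\cZ(A_i^T,C_i^T,B_i^T),\ |\omega|\le1\}.
\end{align*}
\end{definition}

Assumptions~\ref{as:1} and \ref{as:2} are preserved by duality. If $\beta_i<\infty$, then $C_ix$ is a well-defined linear function of $w$ on the hidden pairs. Extending this function by zero on the orthogonal complement of its domain gives a matrix $D_i$ with
\begin{align}
\|D_i\|=\beta_i,\qquad C_ix=D_iw\ \text{ on }\cZ(A_i,E_i,H_i). \label{eq:D}
\end{align}

\begin{remark}
For scalar channels under Assumption~\ref{as:1}, the gains have a simple meaning. Drop the index and put $G^{zw}=C(sI-A)^{-1}E$. If $(A,E,H)$ has no invariant zeros, then $\cV=0$ and $\beta=0$. Suppose instead that its invariant zeros $s_1,\ldots,s_m$ are distinct and are not eigenvalues of $A$. The complexified space $\cZ$ is then spanned by the zero directions, on which $z=G^{zw}(s_k)w$. Hence $\beta=|G^{zw}(s_1)|$ if $G^{zw}$ has the same value at all these zeros, and $\beta=\infty$ otherwise. The same holds for $\alpha$ with the zeros of $(A,B,C)$. It does not matter in which half plane the zeros lie.
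\end{remark}

\begin{definition}\label{def:radius}
Network Radius: For $g\in[0,\infty]^N$, let
\begin{align*}
\rho_b(g)=\sup\{\rho(\diag(g')b):\ g'\in[0,\infty)^N,\ g'\le g\}.
\end{align*}
\end{definition}

To compute $\rho_b(g)$, delete from the graph of $b$ the nodes with $g_i=0$. If a remaining cycle passes through a node with $g_i=\infty$, then $\rho_b(g)=\infty$. Otherwise, replace the infinite gains by zero and take the spectral radius of $\diag(g)b$. This rule follows by decomposing the graph into strongly connected components. Note also that $\rho_{b^T}(g)=\rho_b(g)$, and that $\rho_{\delta b}(g)=\delta\rho_b(g)$ for $\delta>0$.

\section{Local Controllers and Polynomially Bounded Certificates}
\label{sec:local}

Until Lemma~\ref{lem:weights} we consider one subsystem satisfying Assumptions~\ref{as:1} and \ref{as:2}, and we omit its index. Write $A_F=A+BF$ and $A_L=A+LH$. The first lemma says that a quantity which vanishes on hidden pairs can be recovered by differentiating the measurement. It holds for any triple $(A,E,H)$.

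\begin{lemma}\label{lem:poly}
Suppose that $K_1x+K_2w=0$ on $\cZ(A,E,H)$. For every $L$ there is a polynomial matrix $Y$ of degree at most $n+1$ such that
\begin{align*}
K_1(sI-A_L)^{-1}E+K_2=Y(s)H(sI-A_L)^{-1}E .
\end{align*}
\pf{Lemma~\ref{lem:poly}} Let $R=(sI-A_L)^{-1}E$. Say that a rational row has \emph{order} $k$ if it equals $YHR$ for a polynomial row $Y$ of degree at most $k$. We have $AR+E=sR-LHR$. So if $p^TR$ has order $k$, then $p^T(AR+E)$ has order $k+1$.

For $p\perp\cV^0$, the row $p^TR$ has order $0$. By \eqref{eq:isa},
\begin{align*}
(\cV^{k+1})^\perp=(\cV^k)^\perp+A^T\big((\cV^k)^\perp\cap\ker E^T\big).
\end{align*}
By induction, $p^TR$ has order $n$ for all $p\perp\cV$. Each row of $[K_1,K_2]$ annihilates $\cZ$, so it has the form $[p_1^T+p_2^TA,\ p_2^TE]$ with $p_1,p_2\perp\cV$. The corresponding row of $K_1R+K_2$ is $p_1^TR+p_2^T(AR+E)$, which has order $n+1$.\epf
\end{lemma}

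Each local controller has the observer-based form
\begin{align}
\dot{\hat x}&=A\hat x+Bu-L(y-H\hat x),\nonumber\\
\dot q&=A_qq+B_q(y-H\hat x),\qquad u=F\hat x+C_qq , \label{eq:ctrl}
\end{align}
with $q\in\R^\nu$. Put $e=x-\hat x$ and $X=(x,q,e)$. Then
\begin{align}
\dot X=\cA X+\begin{bmatrix}E\\0\\E\end{bmatrix}w,\quad
\cA=\begin{bmatrix}A_F&BC_q&-BF\\0&A_q&B_qH\\0&0&A_L\end{bmatrix}. \label{eq:cl}
\end{align}
With $Q=C_q(sI-A_q)^{-1}B_q$, the transfer function from $w$ to $z$ is $\Theta=\Theta_0+\Theta_1Q\Theta_2$, where
\begin{align}
\Theta_1&=C(sI-A_F)^{-1}B,\qquad \Theta_2=H(sI-A_L)^{-1}E,\nonumber\\
\Theta_0&=C(sI-A_F)^{-1}(sI-A-BF-LH)(sI-A_L)^{-1}E\nonumber\\
&=C(sI-A_L)^{-1}E-C(sI-A_F)^{-1}L\Theta_2 . \label{eq:theta}
\end{align}

Let $\cV_0=\cV(A,B,C)$, and fix $F_0$ with $(A+BF_0)\cV_0\subset\cV_0$. Dually, let $\mathcal S=\cV(A^T,H^T,E^T)^\perp$, and fix $L_0$ with $(A+L_0H)\mathcal S\subset\mathcal S$. Note that $\cV_0\subset\ker C$ and $\im E\subset\mathcal S$.

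\begin{definition}\label{def:modes}
Modes and Fast Parts:
\begin{itemize}
\item The controller is in \emph{estimation mode} if $F=F_0$ on $\cV_0$. Then $\mathcal N=\cV_0\times0\times0$ is $\cA$-invariant and $z=0$ on it. The \emph{fast part} is the system that \eqref{eq:cl} induces modulo $\mathcal N$. Its state $\bar X$ is the orthogonal projection of $X$ on $\mathcal N^\perp$. The gain of this mode is $g=\beta$.
\item The controller is in \emph{control mode} if $\im(L-L_0)\subset\mathcal S$. Then $\mathcal M=\R^n\times\R^\nu\times\mathcal S$ is $\cA$-invariant and contains the range of the input matrix in \eqref{eq:cl}. The \emph{fast part} is the restriction of \eqref{eq:cl} to states $\bar X\in\mathcal M$. The gain of this mode is $g=\alpha$.
\end{itemize}
\end{definition}

In both modes the fast part has transfer function $\Theta$. The remaining eigenvalues of $\cA$ are those of $A+BF_0$ on $\cV_0$, or of $A+L_0H$ modulo $\mathcal S$. They may be unstable, but they do not depend on the controller.

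\begin{lemma}\label{lem:match}
There is an integer $\nu$ with the following property. For each mode and all $\sigma,\epsilon>0$, some controller \eqref{eq:ctrl} in that mode has all eigenvalues of its fast part in $\re s<-\sigma$ and satisfies
\begin{align*}
\sup_{\re s\ge-\sigma}\|\Theta(s)\|<g+\epsilon .
\end{align*}
\pf{Lemma~\ref{lem:match}} Consider first the estimation mode. Let $\Pi$ have orthonormal rows and kernel $\cV_0$, and take $F=F_0+\bar F\Pi$. With $\bar A=\Pi A_F\Pi^T$, we have $\Pi A_F=\bar A\Pi$ and
\begin{align}
C(sI-A_F)^{-1}=C\Pi^T(sI-\bar A)^{-1}\Pi . \label{eq:quot}
\end{align}
The pair $(\Pi(A+BF_0)\Pi^T,\Pi B)$ is a quotient of a controllable pair, so it is controllable. Choose $\bar F$ and $L$ so that $\bar A$ and $A_L$ have their eigenvalues in $\re s<-\sigma$. By \eqref{eq:theta} and \eqref{eq:quot}, $\Theta_0$ is strictly proper and has no poles in $\re s\ge-\sigma$. If $\beta=\infty$, it suffices to take $Q=0$.

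Now let $\beta<\infty$. By \eqref{eq:D} and Lemma~\ref{lem:poly}, there is a polynomial matrix $Y$ with
\begin{align}
C(sI-A_L)^{-1}E-D=Y\Theta_2 . \label{eq:Y}
\end{align}
Every $(x,v)\in\cZ(A_F,B,C)$ satisfies $\Pi Bv=0$. Lemma~\ref{lem:poly}, applied to $(A_F,B,C)$ with zero output injection, therefore gives a polynomial matrix $Y_1$ with $\Pi B=Y_1\Theta_1$. Let $U=(\Pi B)^+Y_1$, where $^+$ is the pseudoinverse. By \eqref{eq:quot}, $\Theta_1U\Theta_1=\Theta_1$. Also, $\Theta_1=G^{zu}(I-F(sI-A)^{-1}B)^{-1}$ has full row rank. Hence $\Theta_1U=I$.

For $\mu>0$, define
\begin{align*}
f=\Big(\frac{\mu}{s+\sigma+\mu}\Big)^{2n+3},\quad
Q=fU\big[C(sI-A_F)^{-1}L-Y\big].
\end{align*}
The matrix $Q$ is strictly proper, its poles lie in $\re s<-\sigma$, and its entries have a common denominator of degree at most $3n+3$. It thus has a realization whose eigenvalues lie in $\re s<-\sigma$ and whose order is bounded independently of $\sigma$ and $\mu$. Adding decoupled states with such eigenvalues makes the order a fixed number $\nu$.

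Equations \eqref{eq:theta} and \eqref{eq:Y} give $[C(sI-A_F)^{-1}L-Y]\Theta_2=D-\Theta_0$. Therefore
\begin{align}
\Theta=\Theta_0+f\,\Theta_1U(D-\Theta_0)=(1-f)\Theta_0+fD . \label{eq:match}
\end{align}
On $\re s\ge-\sigma$ we have $|f|\le1$, and $f\to1$ uniformly on compact sets as $\mu\to\infty$. Since $\Theta_0$ vanishes at infinity, $(1-f)\Theta_0\to0$ uniformly on this half plane. As $\|D\|=\beta$, the bound holds for large $\mu$. The eigenvalues of the fast part are those of $\bar A$, $A_q$, and $A_L$.

For the control mode, apply this construction to the dual subsystem, with $L_0^T$ in place of $F_0$. Denote the result by primes, and set
\begin{align*}
L=F'^T,\ F=L'^T,\ A_q=A_q'^T,\ B_q=C_q'^T,\ C_q=B_q'^T .
\end{align*}
This controller is in control mode, and $\Theta=\Theta'^T$ by the first expression for $\Theta_0$ in \eqref{eq:theta}. The eigenvalues of its fast part are those of $A_F$, $A_q$, and $A_L$ restricted to $\mathcal S$. They are the eigenvalues of the dual fast part. Pad again so that both modes have the same $\nu$.\epf
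\end{lemma}

The next lemma turns this bound into a Lyapunov certificate of polynomial size.

\begin{lemma}\label{lem:cert}
There are constants $m_0,\kappa\ge1$, with only $m_0$ depending on $T$, such that the following holds with $m=m_0(1+\sigma)^\kappa$. For each mode and each $\sigma>0$, there are a controller \eqref{eq:ctrl} in that mode, a number $\gamma>0$, and a quadratic form $V(\bar X)$ with these properties.
\begin{enumerate}
\item[(i)] Along the fast part, for every input $w$,
\begin{align}
\dot V\le-2\sigma V+\gamma^2|w|^2-|z|^2 . \label{eq:diss}
\end{align}
\item[(ii)] $\gamma=g+1/\sigma$ if $g<\infty$, and $\gamma\le m$ if $g=\infty$.
\item[(iii)] $m^{-1}|\bar X|^2\le V\le m|\bar X|^2$, the controller matrices have norm at most $m$, and $\|e^{\cA t}\|\le m$ for $0\le t\le T$.
\end{enumerate}
\pf{Lemma~\ref{lem:cert}} We use the strict bounded real lemma \cite{ZDG96}: a strictly proper system with a Hurwitz state matrix and $H_\infty$ norm below $\gamma$ has a positive definite quadratic storage function for the supply rate $\gamma^2|w|^2-|z|^2$. Take the controller of Lemma~\ref{lem:match} with $\epsilon=1/\sigma$, and apply this result after adding $\sigma I$ to the state matrix of the fast part. We obtain \eqref{eq:diss} with $V=\bar X^TP\bar X$ and $P$ positive definite. Here $\gamma=g+1/\sigma$ if $g<\infty$, and $\gamma$ is some finite number otherwise.

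Let $\ell(\sigma)$ be the infimum, over all choices with these properties, of the largest of $\gamma$, $\|P\|$, $\|P^{-1}\|$, and the norms of the controller matrices. All dimensions are fixed, and all constraints are semialgebraic. By the Tarski--Seidenberg theorem, $\ell$ is a finite semialgebraic function of $\sigma$. Such a function has at most polynomial growth \cite[Prop.~2.6.1]{BCR98}, so $\ell(\sigma)<\sigma^{\kappa_1}$ for some $\kappa_1$ and all $\sigma$ beyond some $\sigma_0$. For these $\sigma$, choose a design of size below $\sigma^{\kappa_1}$. For smaller $\sigma$, use the design for $\sigma_0$. This is legitimate because \eqref{eq:diss} persists when $\sigma$ decreases and $\gamma$ increases.

By \eqref{eq:diss}, the fast part is Hurwitz. So all eigenvalues of $\cA$ lie in $\re s\le a$, with $a\ge0$ independent of $\sigma$. The Schur form of $\cA$ gives $\|e^{\cA t}\|\le e^{at}(1+2t\|\cA\|)^{2n+\nu}$. Enlarging the constants yields (ii) and (iii).\epf
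\end{lemma}

It remains to weight the local certificates. The weights below are those of the Schur test. We also need to bound them, since some of the gains may grow without limit. For $d\in(0,\infty)^N$, write $\|\zeta\|_d^2=\sum_id_i\zeta_i^2$.

\begin{lemma}\label{lem:weights}
Let $g\in[0,\infty]^N$ and $\vartheta>1$ satisfy $\vartheta\rho_b(g)<1$, and let $J=\{j:g_j=\infty\}$. There are constants $c_1,c_2>0$ with the following property. Suppose that $\bar\gamma\ge1$ and
\begin{align*}
0\le\gamma_j\le\bar\gamma\ \ (j\in J),\qquad
g_i\le\gamma_i\le g_i+c_1\bar\gamma^{-N}\ \ (i\notin J).
\end{align*}
Then there are weights $d_i$ between $(c_2\bar\gamma^N)^{-1}$ and $c_2\bar\gamma^N$ such that
\begin{align}
\|\diag(\gamma)b\zeta\|_d\le\vartheta^{-1}\|\zeta\|_d\quad\text{for all }\zeta\ge0 . \label{eq:schur}
\end{align}
\pf{Lemma~\ref{lem:weights}} Write $\Lambda=\vartheta\diag(\gamma)b=\Lambda_0+\Lambda_1$, where $\Lambda_0$ is obtained by replacing $\gamma_i$ with $g_i$ for $i\notin J$. Both terms are nonnegative. By Definition~\ref{def:radius}, $\rho(\Lambda_0)\le\theta:=\vartheta\rho_b(g)<1$. Hence $(I-\Lambda_0)^{-1}\ge0$ and $|\det(I-\Lambda_0)|\ge(1-\theta)^N$. Cramer's rule gives $\|(I-\Lambda_0)^{-1}\|\le c_3\bar\gamma^N$, with $c_3$ depending only on $g$, $b$, and $\vartheta$.

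For small $c_1$ we have $\|(I-\Lambda_0)^{-1}\Lambda_1\|\le1/2$. The Neumann series then shows that $(I-\Lambda)^{-1}\ge0$ and $\|(I-\Lambda)^{-1}\|\le2c_3\bar\gamma^N$. Put
\begin{align*}
r=(I-\Lambda)^{-1}\mathbf 1,\qquad l=(I-\Lambda^T)^{-1}\mathbf 1,\qquad d_i=l_i/r_i .
\end{align*}
Then $r,l\ge\mathbf 1$, which gives the bounds on $d_i$. Moreover, $\Lambda r\le r$ and $\Lambda^Tl\le l$. By the Cauchy--Schwarz inequality, $(\Lambda\zeta)_i^2\le r_i\sum_j\Lambda_{ij}\zeta_j^2/r_j$. Multiplying by $d_i$ and summing over $i$ gives $\|\Lambda\zeta\|_d^2\le\|\zeta\|_d^2$.\epf
\end{lemma}

\section{Prescribed-Time Stabilizability of Interconnected Systems}
\label{sec:main}

We first describe the controllers. Subsystem $i$ chooses two admissible blow-up functions, $\varphi_i^{\rm e}$ for the estimation mode and $\varphi_i^{\rm c}$ for the control mode. Let $\kappa$ be the largest of the exponents given by Lemma~\ref{lem:cert} for the $N$ subsystems. The only restriction on the choices is that, within each mode,
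\begin{align}
\lim_{t\to T}\frac{\varphi_j(t)^{\kappa N}}{\varphi_i(t)}=0\quad\text{whenever } g_j=\infty\text{ and }g_i<\infty . \label{eq:sep}
\end{align}
This restriction is vacuous when all gains are finite. It can always be met, by taking $\xi^2$ for the infinite gains and $\xi^{2\kappa N+2}$ for the others.

For $k=0,1,\ldots$, define the schedule
\begin{align*}
t_k=T(1-2^{-k}),\quad h_k=T2^{-k-2},\quad t_k'=t_k+h_k .
\end{align*}
Thus $t_{k+1}=t_k'+h_k$ and $\xi(t_k)=2^k$. On $[t_k,t_k')$, subsystem $i$ uses the estimation-mode controller of Lemma~\ref{lem:cert} with $\sigma=\varphi_i^{\rm e}(t_k)$. On $[t_k',t_{k+1})$, it uses the control-mode controller with $\sigma=\varphi_i^{\rm c}(t_k)$. The controller state $\eta_i=(\hat x_i,q_i)$ is continuous across the switches. The matrix $b$ plays no part in this construction.

\begin{thrm}\label{thm:suff}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, let $T>0$, and use the local controllers just described. Their coefficients are bounded by a polynomial in $\xi$. There is a constant $c>0$ such that, for every $b$ satisfying
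\begin{align}
\rho_b(\alpha)<1\quad\text{and}\quad\rho_b(\beta)<1, \label{eq:two}
\end{align}
there is a constant $M$ for which every closed-loop solution of \eqref{eq:plant}--\eqref{eq:coupling} obeys
\begin{align}
|x(t)|+|\eta(t)|+|u(t)|\le Me^{-c\xi(t)}\big(|x(0)|+|\eta(0)|\big) \label{eq:main}
\end{align}
for all $t\in[0,T)$.

\pf{Theorem~\ref{thm:suff}} The bound on the coefficients follows from Lemma~\ref{lem:cert}(iii). Let $X$, $e$, $z$, and $w$ now denote the stacked vectors of all subsystems. We write $\pi_k$ for any bound of the form $M'2^{\kappa'k}$, where $M'$ and $\kappa'$ may change from line to line but do not depend on $k$ or on the solution. Choose $p_0>0$ so that all the blow-up functions are at least $p_0\xi^2$, and put $\lambda_k=p_04^k$. Every value of $\sigma$ used in cycle $k$ lies between $\lambda_k$ and $\pi_k$.

Fix $\vartheta>1$ such that $\vartheta\rho_b(\alpha)<1$ and $\vartheta\rho_b(\beta)<1$. In each mode, let $\bar\gamma$ be the maximum of $1$ and the numbers $\gamma_j$ with $g_j=\infty$. By Lemma~\ref{lem:cert}(ii) and \eqref{eq:sep}, the hypothesis of Lemma~\ref{lem:weights} holds in both modes for all $k$ from some $k_0$ on. The resulting weights satisfy $d_i\le\pi_k$ and $1/d_i\le\pi_k$. On $[0,t_{k_0}]$ the coefficients are bounded, so \eqref{eq:coupling} and Gr\"onwall's inequality bound $|X(t)|$ by a constant times $|X(0)|$. Now let $k\ge k_0$.

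\emph{Estimation interval.} Let $V=\sum_id_iV_i(\bar X_i)$ and $\zeta_j=|z_j|$. By \eqref{eq:coupling} and \eqref{eq:schur},
\begin{align*}
\sum_id_i\gamma_i^2|w_i|^2\le\|\diag(\gamma)b\zeta\|_d^2\le\|\zeta\|_d^2 .
\end{align*}
Summing \eqref{eq:diss} therefore gives $\dot V\le-2\lambda_kV$. Both $e_i$ and $z_i$ are bounded by a constant times $|\bar X_i|$. Hence, on $[t_k,t_k']$,
\begin{align}
|e(t)|+|z(t)|\le\pi_ke^{-\lambda_k(t-t_k)}|X(t_k)| . \label{eq:est1}
\end{align}
In particular, $|w(t)|\le\pi_k|X(t_k)|$. Variation of constants in \eqref{eq:cl}, together with the bound on $e^{\cA t}$, gives
\begin{align}
|X(t)|\le\pi_k|X(t_k)|,\qquad t\in[t_k,t_k'] . \label{eq:est2}
\end{align}
At the end of this interval, the estimation error is thus exponentially small and the state has grown at most polynomially.

\emph{Control interval.} Split $X_i=\bar X_i+\tilde X_i$, where
\begin{align*}
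\tilde X_i(t)=e^{\cA_i(t-t_k')}\big(0,0,e_i(t_k')\big).
\end{align*}
Then $|\tilde X(t)|\le\pi_k|e(t_k')|$. The other term $\bar X_i$ solves \eqref{eq:cl} with the actual input $w_i$ and starts from $(x_i(t_k'),q_i(t_k'),0)\in\mathcal M_i$. So it is a solution of the fast part.

Let $\bar\zeta_i$ and $\tilde\zeta_i$ be the norms of the $z$-outputs of $\bar X_i$ and $\tilde X_i$. Then $|z_i|\le\bar\zeta_i+\tilde\zeta_i$. With the weights and gains of the control mode, \eqref{eq:coupling}, \eqref{eq:schur}, and Young's inequality give
\begin{align*}
\sum_id_i\gamma_i^2|w_i|^2\le\frac{(\|\bar\zeta\|_d+\|\tilde\zeta\|_d)^2}{\vartheta^2}
\le\|\bar\zeta\|_d^2+\frac{\|\tilde\zeta\|_d^2}{\vartheta^2-1}.
\end{align*}
Hence $V=\sum_id_iV_i(\bar X_i)$ satisfies $\dot V\le-2\lambda_kV+\pi_k|e(t_k')|^2$. Integrating, we obtain on $[t_k',t_{k+1}]$
\begin{align}
|X(t)|\le\pi_k\big(e^{-\lambda_k(t-t_k')}|X(t_k')|+|e(t_k')|\big). \label{eq:ctl}
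\end{align}

\emph{Successive cycles.} Put $c_0=p_0T/4$, so that $\lambda_kh_k=c_02^k$. Combining \eqref{eq:est1}--\eqref{eq:ctl} gives
\begin{align*}
|X(t_{k+1})|&\le\pi_ke^{-c_02^k}|X(t_k)|,\\
|X(t)|+|u(t)|&\le\pi_k|X(t_k)|,\qquad t\in[t_k,t_{k+1}).
\end{align*}
For large $k$, the factor in the first line is at most $e^{-c_02^{k-1}}$. Multiplying these factors shows that $|X(t_k)|\le M'e^{-c_02^{k-1}}|X(0)|$. Since $2^k\le\xi<2^{k+1}$ on $[t_k,t_{k+1})$, the second line yields \eqref{eq:main} with $c=c_0/8$.\epf
\end{thrm}

\begin{remark}\label{rem:weak}
The proof uses the rank of $G^{zu}$ only for the identity $\Theta_1U(D-\Theta_0)=D-\Theta_0$ in \eqref{eq:match}. We always have $\Theta_1U\Theta_1=\Theta_1$, and the columns of $\Theta_0-G^{zw}$ lie in $\im G^{zu}=\im\Theta_1$. So for any subsystem, this rank condition can be replaced by ``$\beta=0$ and $\im G^{zw}\subset\im G^{zu}$.'' Dually, the condition on $G^{yw}$ can be replaced by ``$\alpha=0$ and $\ker G^{yw}\subset\ker G^{zw}$.'' This covers integrator chains with $y=z$ equal to the first state and a coupling term in every equation. For them, $\alpha=\beta=0$.
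\end{remark}

For the converse, we allow the widest class of controllers. A \emph{control law} is any set $\mathcal K$ of pairs $(y,u)$ of locally integrable signals on $[0,T)$, where $y$ and $u$ collect all the measurements and all the inputs. It \emph{regulates} the network with a given linear coupling if
\begin{itemize}
\item every initial state gives rise to at least one solution with $(y,u)\in\mathcal K$, and
\item every such solution tends to zero as $t\to T$.
\end{itemize}
This includes centralized, nonlinear, discontinuous, and delayed feedback. A \emph{linear controller} is a possibly centralized system
\begin{align}
\dot\eta=\mathsf A(t)\eta+\mathsf B(t)y,\qquad u=\mathsf C(t)\eta+\mathsf D(t)y \label{eq:lin}
\end{align}
whose coefficients are measurable and bounded on compact subintervals of $[0,T)$. From here on, $A$, $B$, $E$, $H$, and $C$ denote the block diagonal matrices of the network.

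\begin{thrm}\label{thm:nec}
Suppose that $\rho_b(\alpha)>1$ or $\rho_b(\beta)>1$. Assumptions~\ref{as:1} and \ref{as:2} are not required.
\begin{enumerate}
\item[(a)] There are $T_0>0$ and a continuous admissible linear coupling on $[0,T_0]$ such that, for every $T\le T_0$, no control law regulates the network with this coupling.
\item[(b)] For every $T>0$, there is an admissible linear coupling under which no linear controller makes $x(t)\to0$ from all initial values of $(x,\eta)$.
\end{enumerate}
\pf{Theorem~\ref{thm:nec}} Suppose first that $\rho_b(\beta)>1$. Choose a finite vector $g\ge0$ with $\varrho=\rho(\diag(g)b)>1$ and with $g_i<\beta_i$ whenever $g_i>0$. By the Perron--Frobenius theorem, there is a nonzero $\zeta\ge0$ with $g_i(b\zeta)_i=\varrho\zeta_i$ for all $i$. Let $I=\{i:\zeta_i>0\}$.

For $i\in I$ we have $0<g_i<\beta_i$. So subsystem $i$ has a hidden motion $(\tilde x_i,\tilde w_i)$ whose output $\tilde z_i=C_i\tilde x_i$ satisfies
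\begin{align*}
|\tilde z_i(0)|=\zeta_i,\qquad|\tilde w_i(0)|\le\zeta_i/g_i<(b\zeta)_i .
\end{align*}
For $i\notin I$, take the zero motion. By continuity, there is $T_0>0$ such that $\tilde z_i\ne0$ and $|\tilde w_i|<\sum_jb_{ij}|\tilde z_j|$ on $[0,T_0]$ for all $i\in I$. Define
\begin{align}
\Delta_{ij}=\frac{b_{ij}\,\tilde w_i\tilde z_j^T}{|\tilde z_j|\sum_kb_{ik}|\tilde z_k|}\qquad(i,j\in I), \label{eq:Delta}
\end{align}
and set the other blocks to zero. This coupling is admissible and continuous, and $\tilde w=\Delta\tilde z$. Therefore
\begin{align}
\dot{\tilde x}=(A+E\Delta C)\tilde x,\quad H\tilde x=0,\quad\tilde x\ne0\quad\text{on }[0,T_0]. \label{eq:unobs}
\end{align}
If $x$ is a solution with $(y,u)\in\mathcal K$, then $x+\tilde x$ is a solution with the same $(y,u)$. They cannot both tend to zero as $t\to T$.

Now suppose that $\rho_b(\alpha)>1$. Since $\rho_{b^T}(\alpha)=\rho_b(\alpha)$, we can apply \eqref{eq:unobs} to the dual subsystems with the bounds $b^T$. We obtain $\Delta'$ with $\|\Delta'_{ij}\|\le b_{ji}$ and a nonvanishing solution of $\dot p=(A^T+C^T\Delta'E^T)p$ with $B^Tp=0$ on $[0,T_0]$. The coupling $\Delta(t)=\Delta'(T_0-t)^T$ is admissible. Under it, $p(T_0-t)^Tx(t)$ is constant for every input $u$. So no input takes the initial state $p(T_0)$ to zero by a time $T\le T_0$. This proves (a).

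For (b), we may assume $T>T_0$. Use zero coupling until $T-T_0$ and the shifted coupling of (a) afterwards. The closed-loop transition matrix on $[0,T-T_0]$ is invertible, so any value of $(x,\eta)$ can occur at time $T-T_0$. In the first case, take the value $(\tilde x(0),0)$. Then $y$, $\eta$, and $u$ stay at zero and $x$ does not converge to zero. In the second case, take $(p(T_0),0)$.\epf
\end{thrm}

When a radius equals one, the strict inequality used above is lost. For scalar channels, this case can be settled by combining several couplings.

\begin{thrm}\label{thm:boundary}
Suppose that the channels are scalar and that $\rho_b(\alpha)=1$ or $\rho_b(\beta)=1$. There is a constant $c_4\ge0$ such that, for every linear controller \eqref{eq:lin} and every $\tau<T$,
\begin{align*}
\sup_\Delta\|\Phi_\Delta(\tau)\|\ge e^{-c_4T}.
\end{align*}
Here $\Delta$ ranges over the admissible linear couplings, and $\Phi_\Delta(\tau)$ maps $x(0)$ to $x(\tau)$ when $\eta(0)=0$.

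\pf{Theorem~\ref{thm:boundary}} Suppose that $\rho_b(\beta)=1$. Let $g$ be $\beta$ with its infinite entries replaced by zero. Then $\rho(\diag(g)b)=1$. Let $\zeta\ge0$ be a Perron vector of this matrix, with support $I$.

For $i\in I$ we have $0<\beta_i<\infty$, so the scalar $D_i$ in \eqref{eq:D} is nonzero. Hence $\cV_i=\cV(A_i,E_i,H_i)$ is invariant under $\hat A_i=A_i+E_iC_i/D_i$, and $C_i$ does not vanish identically on $\cV_i$. Let $\mathcal W$ be the space of states $v$ with $v_i\in\cV_i$ for $i\in I$ and $v_i=0$ otherwise. Let $\hat A$ act on $\mathcal W$ through the blocks $\hat A_i$.

Consider the vectors $v\in\mathcal W$ with $|C_iv_i|=\zeta_i$ for all $i\in I$. This set is invariant under a change of sign of any block, and its $i$th blocks span $\cV_i$. So it spans $\mathcal W$ and contains a basis $v^1,\ldots,v^r$. For each basis vector $v^k$, the inputs $w_i=C_iv_i^k/D_i$ have modulus $\zeta_i/\beta_i=(b\zeta)_i$. Formula \eqref{eq:Delta} then gives a constant admissible coupling $\Delta^k$ with $(A+E\Delta^kC)v^k=\hat Av^k$. Let $c_4$ bound the sum of the absolute values of the coordinates of each $\hat Av^k$ in this basis.

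For $t\le\tau$, let $|(x,\eta)|_t$ be the supremum over $\Delta$ of $|x(\tau)|$ for the closed-loop solution that starts from $(x,\eta)$ at time $t$. These are seminorms, and they are uniformly bounded for $t\in[0,\tau]$. Put $\psi(t)=\max_k|(v^k,0)|_t$.

Start from $(v^k,0)$ at time $t$ and apply $\Delta^k$ on $[t,t+h]$. Since $Hv^k=0$, the state reached is $(v^k+h\hat Av^k,0)+O(h^2)$, uniformly in $t$. Any admissible coupling may be used afterwards. By the triangle inequality,
\begin{align*}
|(v^k,0)|_t\ge|(v^k,0)|_{t+h}-c_4h\,\psi(t+h)-O(h^2).
\end{align*}
Hence $\psi(t)\ge(1-c_4h)\psi(t+h)-O(h^2)$. Iterating over a uniform partition of $[0,\tau]$ and letting $h\to0$ gives
\begin{align*}
\psi(0)\ge e^{-c_4\tau}\psi(\tau)=e^{-c_4\tau}\max_k|v^k| ,
\end{align*}
which proves the claim.

If $\rho_b(\alpha)=1$, transpose the closed-loop matrix and replace $t$ by $\tau-t$. The result is the dual network, with bounds $b^T$, under a linear controller on $[0,\tau]$. Its map from initial to final plant state is $\Phi_\Delta(\tau)^T$, so the first case applies.\epf
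\end{thrm}

\begin{thrm}\label{thm:exact}
Let Assumptions~\ref{as:1} and \ref{as:2} hold. Consider the coupling bounds $\delta b$ with $\delta>0$, and put
\begin{align*}
\delta^*=1/\max\{\rho_b(\alpha),\rho_b(\beta)\}\in[0,\infty].
\end{align*}
\begin{enumerate}
\item[(a)] For every $T>0$, one set of linear local controllers with polynomially bounded coefficients achieves \eqref{eq:main} for all $\delta<\delta^*$, with $M$ depending on $\delta$.
\item[(b)] If $\delta>\delta^*$ and $T$ is small enough, then no control law regulates the network for all admissible linear couplings, even if the law may depend on the coupling.
\item[(c)] Suppose that the channels are scalar, and fix any $T>0$. A linear controller making $x(t)\to0$ as $t\to T$, uniformly over admissible couplings and bounded sets of initial values of $(x,\eta)$, exists if and only if $\delta<\delta^*$.
\end{enumerate}
\pf{Theorem~\ref{thm:exact}} Recall that $\rho_{\delta b}=\delta\rho_b$. Part (a) is Theorem~\ref{thm:suff}, and part (b) is Theorem~\ref{thm:nec}(a). Part (c) follows from (a), Theorem~\ref{thm:nec}(b), and Theorem~\ref{thm:boundary}.\epf
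\end{thrm}

\section{Illustrative Examples}
\label{sec:examples}

The gains in the following examples are computed directly from the hidden motions. All the channels are scalar.

\subsection{Example 1: Time Variation Is Essential}

Consider an oscillator with velocity measurement and uncertain damping:
\begin{align*}
\dot x_1=x_2,\quad\dot x_2=-x_1+u+w,\quad y=z=x_2,\quad|w|\le\delta|z| .
\end{align*}
Since $z=y$, we have $\beta=0$. Since $E=B$, we have $\alpha=0$. By Theorem~\ref{thm:exact}, a single linear controller gives prescribed-time exponential convergence for every $\delta$. In estimation mode it stops the oscillator, which removes $w$ and reveals $x_1$. In control mode it keeps track of $x_1$ by integrating $y$.

In contrast, suppose that a time-invariant controller $u=-K(s)y$ places all closed-loop poles in $\re s\le-\lambda<0$ for every constant coupling $w=\Delta z$ with $|\Delta|\le\delta$. We show that $\lambda\le1/\delta$, by the conformal mapping argument of \cite{Tan80}.

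Stability implies that $K$ has no pole at $0$. So the transfer function $\Theta=s/(s^2+1+sK)$ from $w$ to $z$ satisfies $\Theta(0)=0$ and $\Theta'(0)=1$. On $\re s>-\lambda$ it is analytic and omits all real values of modulus at least $1/\delta$. The map $\omega\mapsto2\lambda\omega/(1-\omega)$ takes the unit disk conformally onto this half plane. The map $\omega\mapsto2\omega/(\delta(1+\omega^2))$ takes it conformally onto the complement of the omitted rays. The Schwarz lemma now gives $2\lambda\le2/\delta$.

Thus the prescribed-time margin is infinite, although time-invariant linear feedback cannot even achieve fast exponential decay.

\subsection{Example 2: The Two Conditions Are Separate}

Consider the interconnection of the following subsystems.
\begin{itemize}
\item System 1: $\dot x_{11}=x_{12}+w_1$, $\dot x_{12}=u_1$, with $y_1=(x_{11},x_{12})$ and $z_1=x_{12}$.
\item System 2: $\dot x_{21}=x_{22}$, $\dot x_{22}=u_2+w_2$, with $y_2=x_{21}+x_{22}$ and $z_2=x_{21}$.
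\end{itemize}
System 1 measures its whole state, so $\beta_1=0$. Its dual hidden pairs satisfy $p_2=0$ and $\omega=-p_1$, so $\alpha_1=1$. In System 2 the coupling is matched, so $\alpha_2=0$. Its hidden pairs satisfy $w_2=x_{21}=z_2$, so $\beta_2=1$. Condition \eqref{eq:two} becomes
\begin{align*}
b_{11}<1,\qquad b_{22}<1,
\end{align*}
with no restriction on $b_{12}$ or $b_{21}$.

A small-gain argument with one gain per subsystem misses this. Any time-invariant local controllers with decay rates above one produce transfer functions from $w_i$ to $z_i$ that equal $-1$ at $s=0$ for System 1 and $1$ at $s=-1$ for System 2. Both gains over the corresponding half plane are then at least one, and the small-gain test requires $\rho(b)<1$.

\subsection{Example 3: Infinite Gains and Different Blow-Up Functions}

Let System 1 be
\begin{align*}
\dot x_{11}=x_{12}+w_1,\quad\dot x_{12}=x_{13},\quad\dot x_{13}=u_1,
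\end{align*}
with $y_1=x_{11}$ and $z_1=x_{13}$. The hidden pair $((0,0,1),0)$ shows that $\beta_1=\infty$. The dual hidden pair $((1,0,0),0)$ shows that $\alpha_1=\infty$. Let System 2 be $\dot x_2=u_2+w_2$ with $y_2=z_2=x_2$, so that $\alpha_2=\beta_2=0$.

Condition \eqref{eq:two} holds exactly when $b_{11}=0$. An arbitrarily small loop from System 1 to itself therefore rules out regulation on short horizons by any control law. A loop of any strength through System 2 is harmless, provided that System 2 uses a faster blow-up function as in \eqref{eq:sep}.

\section{Conclusion}
\label{sec:conclusion}

For linear subsystems with scalar or invertible coupling channels, the margin of prescribed-time stabilization against linearly bounded couplings is determined by two separate small-gain conditions. Linear local controllers with polynomially bounded coefficients attain this margin without knowing the coupling bounds. No controller exceeds it on short horizons. The construction relies on alternating between estimation and control, with a certificate for each mode that ignores a fixed slow part of the dynamics.

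The results assume exact measurements and a common switching schedule, and we have not tried to minimize the exponents of the gains. Three cases remain undecided here: channels covered by neither Assumption~\ref{as:2} nor Remark~\ref{rem:weak}, the value $\delta=\delta^*$ for vector channels or nonlinear controllers, and the margin of nonlinear controllers on a single long horizon.

\end{document}
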